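# Instance-Optimal Private Measurement of Gradient Subspace Distance via Spectral Alternation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient Subspace Distance (GSD) scores a public dataset by the distance between its top-$k$ gradient subspace and that of a private dataset. The existing differentially private method estimates the private subspace first, and so pays for both the model dimension and the eigengap. We ask what it costs to release only the distance, and we determine this cost, up to a universal constant, for every private dataset on which GSD is defined. Sort the eigenvalues by their distance from the rank-$k$ cut. The cost is a one-dimensional minimum cut that measures how often this list alternates between the two sides. We give a purely private, dimension-free algorithm that attains it with one SVD and two convex programs, and that does not require clipping. On every private dataset, there is a public dataset for which a matching lower bound holds. We also obtain a private rule for selecting a public dataset.

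## 1 Introduction

Public data can improve private training, but it has to be chosen well. Gu, Kamath and Wu [GKW25] proposed choosing it by GSD, the projection metric between the top-$k$ subspaces of the public and private per-example gradients. Computing GSD touches the private data. Their experiments find little leakage, and their appendix gives a private variant based on private PCA. Its accuracy is analyzed for $k=1$ and requires a batch size linear in the number of parameters $p$.

GSD is a single number, so it may be much cheaper to release than a subspace. This leads to our question: *which property of a private dataset determines how accurately its GSD can be released?*

The Davis–Kahan theorem suggests the eigengap $\Delta=\lambda_k-\lambda_{k+1}$. This is correct only when the gap is large. We exhibit two datasets with the same gap whose optimal errors for $\mathrm{GSD}^2\in[0,k]$ are $O(1/\varepsilon)$ and $\Theta(k)$. The right quantity is the *alternation cost* $\mathrm{Alt}_r$ of Definition 3.

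**Table 1.** Optimal error for $\mathrm{GSD}^2$, for $1/k\le\varepsilon\le1$ and gradient norm bound $c$. The evenly spaced rows use $c=1$ and $p=2k$. Section 6 derives the entries.

| Private spectrum | Error |
|---|---|
| Any | $\Theta(\mathrm{Alt}_{1/\varepsilon})$ |
| Gap $\Delta$ | $O(\varepsilon^{-1}\log(1+\min\{c^2,\lambda_k\}/\Delta))$ |
| $\lambda_1=\dots=\lambda_k$, any gap, no clipping | $O(1/\varepsilon)$ |
| $\lambda_i\propto i^{-\kappa}$, any scale, no clipping | $O_\kappa(\varepsilon^{-1}\log(2+\varepsilon k))$ |
| Evenly spaced, $\Delta\ge1/\varepsilon$ | $\Theta(1/(\varepsilon\Delta))$ |
| Evenly spaced, $\varepsilon\le\Delta\le1/\varepsilon$ | $\Theta(1/\sqrt{\varepsilon\Delta})$ |
| Evenly spaced, $\Delta\le\varepsilon$ | $\Theta(\varepsilon^{-1}\log(2+\varepsilon\min\{k,1/\Delta\}))$ |
| Geometric and alternating around the cut | $\Theta(k)$ |

Our contributions are the following.

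1. **We determine how far $r$ examples can move the top-$k$ subspace, for every spectrum.** In nuclear norm the answer is $\Theta(\mathrm{Alt}_r)$ (Theorem 4.1).
2. **We give an instance-optimal private algorithm for GSD.** Its error for $\mathrm{GSD}^2$ is $O(\mathrm{Alt}_{1/\varepsilon})$ (Theorem 5.1). Against the worst public dataset, this cannot be improved in the neighborhood of any private dataset, even with approximate privacy (Theorem 5.4).
3. **We select privately among $N$ public datasets.** The regret is $O(\mathrm{Alt}_{(\log N)/\varepsilon})$, which is optimal whenever this quantity exceeds a constant times $\log N$ (Theorems 5.3 and 5.5).

## 2 Related Work

**Choosing Public Data.** The closest work is DP-GSD [GKW25]. For $k=1$, accuracy $\rho$ and normalized gap $\bar\Delta=\Delta/n$, it uses about $pc^2/(\varepsilon\bar\Delta\rho^2)$ examples, up to logarithms. Our bound gives $O(c^2/(\varepsilon\bar\Delta\rho))$ for every $k$. In this large-gap regime, the same rate can be obtained from Davis–Kahan and smooth sensitivity. Our contribution is the characterization in all regimes, including those where the Davis–Kahan bound is vacuous. Chen et al. [CATP26] privately mix public datasets using a different criterion.

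**Private PCA.** Algorithms that output a subspace [CSS13, DTTZ14, GG18], including recent gap-free ones [EN26], have dimension-dependent error. Dimension-free results [SS21, Tsf24] need data that are very close to rank $k$. We never output a subspace.

**Instance Optimality.** Asi and Duchi [AD20] showed that local minimax risk under privacy is governed by the local modulus of continuity. Their inverse sensitivity mechanism nearly attains this risk, provided the inverse modulus can be computed. We identify the modulus for principal subspaces and attain it by convex programming. Our algorithm builds on Lipschitz approximation [RS16] and on smooth sensitivity with polynomial tails [NRS07, HT24]. Smooth sensitivity has also been used for selection [CFP+25]. We do not claim the final randomization steps as new.

**Spectral Projectors.** Krein's example shows that a rank-one perturbation can move a spectral projector a long way. Pushnitski [Pus14] discusses it and proves logarithmic asymptotics under scattering assumptions. Beckermann et al. [BCKS21] use rational approximation to bound low-rank updates of the matrix sign function when the spectrum avoids an interval. Lemma 4.2 is a standard estimate in the tradition of Peller [Pel85], and Lemma 4.4 specializes Löwner's formula (see [GE94]). We know of no earlier two-sided estimate for an arbitrary given spectrum.

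## 3 Preliminaries

**Notation.** Fix $1\le k<p$ and $c\in(0,\infty]$. The model weights are public, so we identify an example with its gradient. Independently drawn random labels can be treated as part of the examples. A dataset $D$ is a finite multiset of vectors in $\mathbb R^p$ of norm at most $c$. The case $c=\infty$ is the original, unclipped GSD.

Let $A=\sum_{g\in D}gg^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$ and orthonormal eigenvectors $v_i$. Let $P=\sum_{i\le k}v_iv_i^\top$. We call $D$ *separated* if $\Delta>0$, which is exactly when $P$ is unique. Primes refer to a second dataset $D'$. The nuclear norm is $\|\cdot\|_1$. The constant $C$ and those hidden by $\lesssim$ and $\asymp$ are universal.

**Definition 1 (Differential Privacy).** Two datasets are neighbors if one is the other with one example added. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all neighbors and all events $E$. We write $\varepsilon$-DP when $\delta=0$, and assume $0<\varepsilon\le1$.

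**Definition 2 (GSD [GKW25]).** If $Q$ is the top-$k$ projector of a public dataset, the GSD is $d(P,Q)$, where
$$d(P,Q)^2=k-\operatorname{tr}(PQ)=\tfrac12\|P-Q\|_F^2.$$

Every rank-$k$ projector arises from some public dataset. In terms of principal angles, $d^2=\sum_i\sin^2\theta_i$ and $\|P-Q\|_1=2\sum_i\sin\theta_i$. Hence $\|P-Q\|_1\ge2\max\{d,d^2\}$.

**Definition 3 (Alternation Cost).** Let $D$ be separated and let $t=(\lambda_k+\lambda_{k+1})/2$ be the *cut*. Call $\lambda_i$ *top* if $i\le k$ and *bottom* otherwise. For $j\in\mathbb Z$, *shell* $j$ contains the eigenvalues with $2^j\le|\lambda_i-t|<2^{j+1}$, and has weight $w_j=\min\{1,c^22^{-j}\}$. Its top eigenvalues form *slot* $2j$ and its bottom eigenvalues form slot $2j+1$.

For a labeling $\sigma:\mathbb Z\to\{0,1\}$ of the slots, let $\operatorname{err}(\sigma)$ count the top eigenvalues labeled $0$ and the bottom eigenvalues labeled $1$, with multiplicity. A *switch* is an $s$ with $\sigma(s)\ne\sigma(s+1)$. For $r\ge1$, define
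$$\mathrm{Alt}_r(D)=\min_\sigma\Big[\operatorname{err}(\sigma)+r\sum_{\text{switches }s}w_{\lfloor s/2\rfloor}\Big].$$

In words, we guess an eigenvalue's side from its distance to the cut, and we pay for each mistake and each change of guess. An optimal labeling can be taken constant on each side of the range of occupied slots, so it has finitely many switches. We use the immediate bounds
$$\mathrm{Alt}_r\le\min\{k,p-k\},\qquad \mathrm{Alt}_r\le\mathrm{Alt}_{ur}\le u\,\mathrm{Alt}_r\quad(u\ge1).$$
We say that a shell is *labeled correctly* if its even slot has label $1$ and its odd slot has label $0$.

## 4 Sensitivity Scales with the Alternation Cost

**Theorem 4.1 (Local Modulus).** *Let $D$ be separated, let $r\ge1$ be an integer, and put $a=\mathrm{Alt}_r(D)$.*

*(a) If $D'$ is obtained by at most $r$ additions and removals, every top-$k$ projector $P'$ of $D'$ satisfies $\|P-P'\|_1\le Ca$.*

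*(b) Adding at most $r$ suitable examples gives a separated $D'$ with $d(P,P')\ge\min\{a,\sqrt a\}/C$ and $\|P-P'\|_1\ge a/C$.*

Part (a) turns a cheap labeling into a stable approximation of $P$. Part (b) turns the dual object, a flow, into a set of examples.

### 4.1 Few Alternations Give a Stable Filter

Fix a nondecreasing, piecewise polynomial $C^2$ function $\phi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For integers $j,l$, put $\phi_{j,l}(x)=\phi(2^{-j}x-l)$. An *atom of level $j$* is a function
$$\psi=\phi_{j,l}-\phi_{j',l'},\qquad j'\in\{j,j+1\},\quad |2^jl-2^{j'}l'|\le5\cdot2^j.$$
It has the form $\chi(2^{-j}x-l)$, where $\chi$ belongs to a fixed finite set of $C^2$ functions with values in $[-1,1]$ and support in $[-5,7]$.

A *filter* is a finite combination $f=\alpha_0+\sum_\psi\alpha_\psi\psi$, given by its coefficients. Its size is $|f|=\sum_\psi|\alpha_\psi|\,w_{\mathrm{level}(\psi)}$. The family of filters does not depend on the data. For any dataset, separated or not, define
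$$e(f,D)=\sum_{i=1}^p\big|f(\lambda_i)-\mathbf 1\{i\le k\}\big|,\qquad \mathrm{cost}_r(f,D)=e(f,D)+r|f|,$$
and let $K_r(D)=\inf_f\mathrm{cost}_r(f,D)$. Note that $e(f,D)=\|f(A)-P\|_1$ for every top-$k$ projector $P$ of $D$.

**Lemma 4.2 (Stability).** *There is a universal $L\ge1$ such that, for all filters and all neighbors,*
$$\|f(A)-f(A')\|_1\le L|f|,\qquad |e(f,D)-e(f,D')|\le L|f|.$$

*Proof.* It suffices to bound $\|\psi(A)-\psi(A')\|_1$ and $\sum_i|\psi(\lambda_i)-\psi(\lambda_i')|$ by $Lw_j$ for an atom of level $j$. After an affine change of variable, we are comparing $\chi(B)$ with $\chi(B')$, where $B'=B+zz^\top$ and $\|z\|^2\le c^22^{-j}$.

The Cayley transforms $V=I-2\mathrm i(B+\mathrm i)^{-1}$ and $V'$ are unitary, and
$$V-V'=-2\mathrm i\,(B+\mathrm i)^{-1}zz^\top(B'+\mathrm i)^{-1}.$$
This matrix has rank at most one and norm at most $2\min\{1,\|z\|^2\}$, so $\|V-V'\|_1\le2w_j$. Transported to the unit circle, $\chi$ is $C^2$. Hence $\chi(B)=\sum_{q\in\mathbb Z}\xi_qV^q$ with $\sum_q|q\xi_q|<\infty$. Telescoping gives $\|V^q-V'^q\|_1\le|q|\,\|V-V'\|_1$, which proves the first bound.

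By interlacing, the intervals between corresponding eigenvalues of $B$ and $B'$ have disjoint interiors, and their total length is $\|z\|^2$. The eigenvalue sum is therefore at most $\min\{\int|\chi'|,\ \|\chi'\|_\infty\|z\|^2\}\lesssim w_j$. ∎

**Lemma 4.3 (Approximation).** *If $D$ is separated, then $K_r(D)\le21\,\mathrm{Alt}_r(D)$.*

*Proof.* Let $l_j=\lfloor2^{-j}t\rfloor$, $R_j=\phi_{j,l_j+2}$ and $T_j=1-\phi_{j,l_j-3}$. The function $R_j$ rises from $0$ to $1$ inside $t+[1.5,3]\,2^j$, and $T_j$ falls from $1$ to $0$ inside $t-[2,3.5]\,2^j$. Put
$$B_j^+=R_j-R_{j+1},\qquad B_j^-=T_j-T_{j+1},\qquad W_j=1-R_j-T_j.$$
The functions $B_j^\pm$ are nonnegative and vanish at eigenvalues outside shells $j,j+1,j+2$. Also, $\sum_jB_j^+$ and $\sum_jB_j^-$ are the indicators of $(t,\infty)$ and $(-\infty,t)$. Both $B_j^+$ and $W_j$ are atoms of level $j$, and $B_j^++B_j^-=W_{j+1}-W_j$.

Take an optimal $\sigma$ with finitely many switches. Let $J$ be the finite set of $j$ for which $\sigma$ is not constant on the six slots of shells $j,j+1,j+2$. Let $b_j=0$ for $j\in J$, and let $b_j$ be the common label otherwise. For $x\ne t$, set
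$$f=\sum_jb_j(B_j^++B_j^-)+\sum_{j\in J}B_j^+ .$$
Then $0\le f\le1$. At a top eigenvalue labeled $1$, every nonzero $B_j^+$ has coefficient $1$, so $f=1$. At a bottom eigenvalue labeled $0$, every nonzero $B_j^-$ has coefficient $0$, so $f=0$. Thus $e(f,D)\le\operatorname{err}(\sigma)$.

For $x\ne t$, $W_j(x)$ tends to $1$ as $j\to\infty$ and to $0$ as $j\to-\infty$. Summation by parts shows that on the spectrum, $f$ agrees with the filter
$$b_\infty+\sum_j(b_{j-1}-b_j)W_j+\sum_{j\in J}B_j^+ ,$$
where $b_\infty=\lim_{j\to\infty}b_j$. We have $b_{j-1}=b_j$ unless $j-1$ or $j$ lies in $J$, so this filter has size at most $3\sum_{j\in J}w_j$. A switch $s$ with $\lfloor s/2\rfloor=i$ can place only $i-2$, $i-1$ and $i$ in $J$. Their weights sum to at most $7w_i$. ∎

*Proof of Theorem 4.1(a).* For every filter, $r$ applications of Lemma 4.2 give
$$\|P-P'\|_1\le e(f,D)+\|f(A)-f(A')\|_1+e(f,D')\le2e(f,D)+2Lr|f|.$$
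Now apply Lemma 4.3. ∎

### 4.2 Many Alternations Give a Large Rotation

The basic construction is a single example that reflects a whole alternating sequence of eigenvalues through the cut, while almost preserving their eigenvectors. Let $\eta=2^{-10}$.

**Lemma 4.4 (Reflection).** *Let $X=\operatorname{diag}(x_1,\dots,x_n)$, where $x_i$ has sign $(-1)^i$ and $|x_{i+1}|\le\eta|x_i|$. There is a $g$ with $\|g\|^2\le2|x_1|$ such that $X+gg^\top$ has eigenvalues $-x_i$, with unit eigenvectors $y_i$ satisfying $\langle y_i,e_i\rangle^2\ge0.99$.*

*Proof.* Let $\rho_i=\prod_{j\ne i}\frac{x_i+x_j}{x_i-x_j}$. Exactly the factors with $j<i$ are negative, so $-2x_i\rho_i>0$. Set $g_i=\sqrt{-2x_i\rho_i}$. By partial fractions,
$$F(z):=\prod_j\frac{z+x_j}{z-x_j}=1+\sum_i\frac{g_i^2}{x_i-z}=\frac{\det(X+gg^\top-z)}{\det(X-z)}.$$
The new eigenvalues are therefore $-x_i$. Taking traces gives $\|g\|^2=-2\sum_ix_i\le2|x_1|$.

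An eigenvector for $-x_i$ is $(X+x_i)^{-1}g$. Its $i$-th coordinate is $g_i/(2x_i)$, and its squared norm is $F'(-x_i)=1/g_i^2$. Hence
$$\langle y_i,e_i\rangle^2=\frac{g_i^4}{4x_i^2}=\rho_i^2\ge\prod_{q\ge1}\Big(\frac{1-\eta^q}{1+\eta^q}\Big)^4\ge1-\frac{8\eta}{1-\eta}>0.99.\qquad∎$$

**Lemma 4.5 (Spread).** *For $1\le m\le\min\{k,p-k\}$, let $\gamma_m=\lambda_{k-m+1}-\lambda_{k+m}$. If $D$ is separated, then $\mathrm{Alt}_r(D)\le m-1+24rc^2/\gamma_m$.*

*Proof.* Choose $j_0$ with $2^{j_0}\le\gamma_m/2<2^{j_0+1}$, and label all shells $j\ge j_0$ correctly. If $\lambda_{k-m+1}-t\ge\gamma_m/2$, label the remaining slots $0$. Otherwise $t-\lambda_{k+m}\ge\gamma_m/2$, and we label them $1$. There are at most $m-1$ errors. The switches have total weight at most $w_{j_0-1}+2\sum_{j\ge j_0}w_j\le6c^22^{-j_0}\le24c^2/\gamma_m$. ∎

**Lemma 4.6 (Independent Exchanges).** *Let $D$ be separated, let $r\ge1$ be an integer, and suppose $a=\mathrm{Alt}_r(D)\ge400$. There are $m\ge a/400$ disjoint pairs, each consisting of a top and a bottom eigenvector, with the following property. For $S\subseteq[m]$, let $P_S$ be $P$ with the pairs in $S$ exchanged. Then adding at most $r$ examples to $D$ gives a separated $D_S$ whose top-$k$ projector is within distance $\sqrt m/10$ of $P_S$.*

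*Proof. Case 1: $a\le92r$.* Let $m=\lfloor a/188\rfloor\ge a/400$. Lemma 4.5 gives $\gamma_m\le48rc^2/a$. Use the pairs $(v_{k-i+1},v_{k+i})$ for $i\le m$.

For each $i$, add $2\gamma_mz_iz_i^\top$ to $A$. For $i\notin S$, take $z_i=v_{k-i+1}$. For $i\in S$, take $z_i$ to be $v_{k+i}$ rotated by a small nonzero angle toward $v_{k-i+1}$. Each addition can be made with at most $1+2\gamma_m/c^2$ parallel examples. The total is at most $m(1+96r/a)\le r$.

In each $2\times2$ block, the larger eigenvalue now exceeds $\lambda_{k-m+1}$. The smaller one is strictly below $\lambda_{k-m+1}$, by strict interlacing when $i\in S$. Exactly $k-m$ of the untouched eigenvalues are at least $\lambda_{k-m+1}$. Thus $D_S$ is separated, and its projector tends to $P_S$ as the angle tends to zero.

*Case 2: $a>92r$.* Call shell $j$ and its slots *low* if $2^j\le c^2/4$. Low shells have weight $1$, and their eigenvalues satisfy $2|\lambda_i-t|\le c^2$.

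Build a network on the low slots, from the first occupied one to the last. Join consecutive slots by an undirected edge of capacity $r$. Join the source to each even slot, and each odd slot to the sink, with capacity equal to the number of eigenvalues in the slot. A cut is a labeling of these slots, with the source side labeled $1$, and its capacity is the cost of that labeling.

Extend a minimum cut to the remaining low slots without new switches, and label all other shells correctly. The other shells have total weight at most $4$, so this adds at most $9r$ to the cost. The minimum cut therefore has capacity at least $a-9r\ge a/2$.

An integral maximum flow now gives at least $a/2$ disjoint matches between a top and a bottom eigenvalue. Each match spans a nonempty interval of edges, and each edge lies in at most $r$ of these intervals. By greedy interval coloring, the matches split into $r$ classes, each consisting of edge-disjoint intervals.

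Take a class with $n$ matches, list them from the highest slots to the lowest, and keep matches number $1,24,47,\dots$. Consecutive kept matches are at least $22$ slots apart, and hence at least $11$ shells apart. From the kept matches, take alternately the bottom and the top eigenvalue, starting with the bottom. Discard the last one if the count is odd.

The offsets $x_i$ of these eigenvalues from $t$ satisfy the hypotheses of Lemma 4.4. Their consecutive pairs $(x_{2q-1},x_{2q})$ number at least $n/46-1/2$. Over all classes, we obtain $m\ge a/92-r/2\ge a/184$ pairs.

Given $S$, retain in each class only the pairs in $S$. The hypotheses of Lemma 4.4 still hold. Apply that lemma to $A-tI$ on the span of the retained eigenvectors. This adds at most one example per class, of squared norm at most $c^2$. Different classes act on orthogonal invariant subspaces.

The new matrix has exactly $k$ eigenvalues above $t$ and none equal to $t$, so $D_S$ is separated. Its projector $P'$ satisfies $\operatorname{tr}(P'P_S)\ge k-|S|+0.99|S|$. Hence $d(P',P_S)^2\le m/100$. ∎

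*Proof of Theorem 4.1(b).* If $a\ge400$, take $S=[m]$ in Lemma 4.6. Then $d(P,P')\ge0.9\sqrt m\gtrsim\sqrt a$.

If $a<400$, Lemma 4.5 with $m=1$ gives $rc^2/\Delta\ge a/24$. Use $r$ examples to add $\tau zz^\top$, where $z=(v_k+v_{k+1})/\sqrt2$ and $\tau=\min\{\Delta,rc^2\}$. The two affected eigenvalues now lie strictly on opposite sides of $\lambda_k$, so $D'$ is separated. The vector $v_k$ rotates by an angle $\theta$ with $\tan2\theta=\tau/\Delta\ge\min\{1,a/24\}$. Hence $d(P,P')=\sin\theta\gtrsim a$.

In both cases, the nuclear norm bound follows from $\|P-P'\|_1\ge2\max\{d,d^2\}$. ∎

## 5 Private Measurement and Selection

The best filter depends on the data, so we cannot simply choose it and add noise. Instead, we minimize an upper estimate of GSD over all filters. For symmetric $X$, define
$$\Phi_Q(X)=\tfrac12\Big(k-\operatorname{tr}(XQ)+\tfrac1{\sqrt2}\|X-Q\|_F\Big).$$
This function is convex and $1$-Lipschitz in nuclear norm. It satisfies $\Phi_Q(P)=h(d(P,Q))$, where $h(x)=(x+x^2)/2$.

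> **Algorithm 1: Filtered GSD**
>
> **Input:** private dataset $D$, public projector $Q$, privacy parameter $\varepsilon$.
>
> 1. Set $r=59L/\varepsilon$.
> 2. Compute $K=\min_f\mathrm{cost}_r(f,D)$.
> 3. Compute $U=\min_f\big[\Phi_Q(f(A))+2\,\mathrm{cost}_r(f,D)\big]$.
> 4. Draw $Z$ with density $(1+|z|)^{-3}$, and set $Y=U+KZ$.
>
> **Output:** $\hat d=h^{-1}(\max\{Y,0\})$.

**Computation.** Both objectives depend on $f$ only through $|f|$ and its values on the spectrum. Let $\zeta$ be the least spacing between distinct eigenvalues, with $\zeta=1$ if all are equal. Let $j_-$ be the largest integer with $12\cdot2^{j_-}<\zeta$ and $2^{j_-}\le c^2$.

An atom of level at most $j_-$ has weight $1$ and is nonzero on at most one distinct eigenvalue $x$. It can be replaced, without increasing $|f|$, by a multiple of $\phi_{j_-,l-1}-\phi_{j_-,l+1}$ with $l=\lfloor2^{-j_-}x\rfloor$, since this atom equals $1$ at $x$. Atoms of level $j$ with $2^{j-1}\ge\lambda_1$ are constant on the spectrum and can be absorbed into $\alpha_0$. At each remaining level, $O(1)$ atoms are nonzero at each distinct eigenvalue.

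For $n\ge1$ examples, it therefore suffices to use $O\big(n\log(2+\lambda_1/\min\{\zeta,c^2\})\big)$ atoms. After one SVD, line 2 is a linear program and line 3 is a second-order cone program. Both objectives are coercive, so the minima are attained. Moreover $K>0$, because a filter of size zero is constant and has $e(f,D)\ge1$.

### 5.1 The Alternation Cost Is Achievable

**Theorem 5.1 (Privacy and Utility).** *Algorithm 1 is $\varepsilon$-DP on all datasets. If $D$ is separated and $a=\mathrm{Alt}_{1/\varepsilon}(D)$, then for every $Q$, with $d=d(P,Q)$,*
$$\mathbb E|\hat d^2-d^2|\le Ca,\qquad \mathbb E|\hat d-d|\le C\min\{a,\sqrt a\}.$$

The proof rests on the following properties of $K$ and $U$.

**Lemma 5.2 (Smooth Envelope).** *Let $\beta=L/r\le1$. Then $\Phi_Q(P)+K\le U\le\Phi_Q(P)+3K$. For neighbors, $K'\le(1+\beta)K$ and $|U-U'|\le18\beta K$.*

*Proof.* We have $|\Phi_Q(f(A))-\Phi_Q(P)|\le e(f,D)$. The objective in line 3 therefore lies between $\Phi_Q(P)+\mathrm{cost}_r(f,D)$ and $\Phi_Q(P)+3\,\mathrm{cost}_r(f,D)$. This gives the first claim. It also shows that a minimizer in line 3 has cost at most $3K$, and hence size at most $3K/r$.

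A minimizer in line 2 has size at most $K/r$. Evaluating it on $D'$ gives $K'\le(1+\beta)K$, by Lemma 4.2. Evaluating the minimizer from line 3 on $D'$ gives $U'\le U+3L\cdot3K/r=U+9\beta K$. Symmetrically, $U\le U'+9\beta K'\le U'+18\beta K$. ∎

*Proof of Theorem 5.1.* The density of $Y$ is $K^2/(K+|y-U|)^3$. By Lemma 5.2, the ratio of its densities on two neighbors is
$$\Big(\frac K{K'}\Big)^2\Big(\frac{K'+|y-U'|}{K+|y-U|}\Big)^3\le(1+\beta)^2(1+19\beta)^3\le e^{59\beta}=e^\varepsilon.$$
The output is a function of $Y$, so it is $\varepsilon$-DP.

Since $\mathbb E|Z|=1$, we have $\mathbb E|Y-h(d)|\le4K$. Also,
$$|\hat d-d|+|\hat d^2-d^2|=2|h(\hat d)-h(d)|\le2|Y-h(d)|.$$
Lemma 4.3 gives $K\le21\,\mathrm{Alt}_r(D)\lesssim a$. The square-root bound follows from $|\hat d-d|^2\le|\hat d^2-d^2|$ and Jensen's inequality. ∎

The same envelope can be used to choose a public dataset.

**Theorem 5.3 (Selection).** *Given public projectors $Q_1,\dots,Q_N$ with $N\ge2$, there is an $\varepsilon$-DP algorithm that outputs an index $I$ such that, on every separated $D$,*
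$$\mathbb E\,d(P,Q_I)^2-\min_id(P,Q_i)^2\le C\,\mathrm{Alt}_{(\log_2N)/\varepsilon}(D).$$

*Proof.* Let $\nu=1+\log_2N$ and $r=74L\nu/\varepsilon$. Compute $K$ and the value $U_i$ for each $Q_i$, and let $U_*=\min_iU_i$. Output $i$ with probability proportional to $(K+U_i-U_*)^{-\nu}$.

Between neighbors, each base $K+U_i-U_*$ changes by a factor of at most $1+37\beta$. Each probability therefore changes by a factor of at most $(1+37\beta)^{2\nu}\le e^\varepsilon$.

Put $z_i=(U_i-U_*)/K$. The weights $(1+z_i)^{-\nu}$ sum to at least $1$, so
$$\mathbb Ez_I\le1+\sum_{i:z_i>1}(1+z_i)^{1-\nu}\le1+N2^{1-\nu}=2.$$
By Lemma 5.2, $\Phi_{Q_I}(P)-\min_i\Phi_{Q_i}(P)\le(z_I+2)K$. The regret in $d^2$ is at most twice this, so its mean is at most $8K$. Lemma 4.3 completes the proof. ∎

### 5.2 The Alternation Cost Is Necessary

No lower bound can hold at one dataset alone, since an algorithm may hard-code the answer. Following [AD20], we compare a dataset with a nearby one.

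**Theorem 5.4 (Instance Optimality).** *Let $D$ be separated and put $a=\mathrm{Alt}_{1/\varepsilon}(D)$. There is a separated $D'$, obtained by adding at most $\lceil1/\varepsilon\rceil$ examples, with $\mathrm{Alt}_{1/\varepsilon}(D')\le Ca$ and the following properties for every $\delta\le\varepsilon/100$.*

*(a) For $Q=P$, every $(\varepsilon,\delta)$-DP estimate of GSD has expected error at least $\min\{a,\sqrt a\}/C$ on $D$ or on $D'$.*

*(b) For some rank-$k$ projector $Q$, every $(\varepsilon,\delta)$-DP estimate of $\mathrm{GSD}^2$ has expected error at least $a/C$ on $D$ or on $D'$.*

*Proof.* Take $D'$ from Theorem 4.1(b) with $r=\lceil1/\varepsilon\rceil$. Applying that result again to $D'$ gives a dataset $D''$ within $2r$ additions of $D$. By Theorem 4.1(a),
$$\mathrm{Alt}_r(D')\lesssim\|P'-P''\|_1\le\|P'-P\|_1+\|P-P''\|_1\lesssim\mathrm{Alt}_{2r}(D)\lesssim a.$$

In (a), the two target values differ by $d(P,P')\gtrsim\min\{a,\sqrt a\}$.

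For (b), the matrix $P-P'$ has trace zero. It has at most $k$ positive eigenvalues, because $P-P'\preceq P$. It has at least $k$ nonnegative eigenvalues, because its quadratic form is nonnegative on the range of $P$. Let $Q$ project onto eigenvectors for its $k$ largest eigenvalues. The two targets then differ by $\operatorname{tr}Q(P-P')=\frac12\|P-P'\|_1\gtrsim a$.

In either part, let $E$ be the event that the estimate is closer to the target for $D'$ than to the target for $D$. Since $r\varepsilon\le2$, group privacy gives
$$\Pr_{D'}[E]\le e^2\big(\Pr_D[E]+2\delta/\varepsilon\big)\le e^2\Pr_D[E]+0.15.$$
Hence $\max\{\Pr_D[E],\Pr_{D'}[E^c]\}\ge0.1$. On one of the two datasets, the expected error is at least $1/20$ of the difference between the targets. ∎

Algorithm 1 is thus optimal up to a constant on this pair, even against an algorithm designed for the pair. By the triangle inequality, part (a) also holds for every $Q$ with $d(P,Q)\le d(P,P')/4$. It therefore applies to the public datasets that GSD rates best.

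**Theorem 5.5 (Selection Lower Bound).** *Let $N\ge8$, let $D$ be separated, and suppose $a=\mathrm{Alt}_{(\ln N)/\varepsilon}(D)\ge12800\ln N$. There are $N$ public projectors such that every $\varepsilon$-DP selection rule has expected regret at least $a/C$ in $\mathrm{GSD}^2$ on some separated dataset within $(\ln N)/\varepsilon$ additions of $D$.*

*Proof.* Let $r=\lfloor(\ln N)/(2\varepsilon)\rfloor\ge(\ln N)/(4\varepsilon)$. Lemma 4.6 gives $m\ge a/1600\ge8\ln N$ pairs. By the Gilbert–Varshamov bound, there are at least $e^{m/8}\ge N$ subsets of $[m]$ whose pairwise symmetric differences have size at least $m/4$. Choose $N$ of them, $S_1,\dots,S_N$, and put $Q_i=P_{S_i}$.

On $D_{S_i}$, the candidate $Q_i$ has GSD at most $0.1\sqrt m$, and every other candidate has GSD at least $0.4\sqrt m$. Some index $i$ is output with probability at most $1/N$ on $D$. On $D_{S_i}$, it is output with probability at most $e^{\varepsilon r}/N<1/2$. The expected regret there is at least $0.075m$. ∎

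## 6 Examples

We now derive Table 1, with $r=1/\varepsilon$. Let $n_j^+$ and $n_j^-$ count the top and bottom eigenvalues in shell $j$. Then
$$\sum_j\min\{n_j^+,n_j^-,rw_j\}\ \le\ \mathrm{Alt}_r\ \le\ 3\sum_j\min\{n_j^+,rw_j\}.\tag{1}$$
For the lower bound, the two slots of each shell either share a label or have a switch between them. For the upper bound, give label $1$ exactly to the slots $2j$ with $n_j^+>rw_j$.

### 6.1 Clipped Gradients: The Gap Enters Logarithmically

Every occupied shell has $2^j>\Delta/4$, so (1) gives $\mathrm{Alt}_r\lesssim r\log(1+c^2/\Delta)$. If the top $k$ eigenvalues are equal, (1) gives $\mathrm{Alt}_r\le3r$ for every gap and every $c$.

For an evenly spaced spectrum with $p=2k$ and $c=1$, we have $n_j^+=n_j^-$, so the two sides of (1) agree up to a constant. Grouping the eigenvalues by rank gives
$$\mathrm{Alt}_r\asymp\sum_{q=1,2,4,\dots\le k}\min\{q,\ r,\ r/(q\Delta)\}.$$
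For $r\le k$, this sum gives the three evenly spaced rows of the table.

### 6.2 Unclipped Gradients: Power Laws Are Cheap

Fix $m\le k$ and put $x=\lambda_{k-m+1}-t$. Label all shells below that of $\lambda_{k-m+1}$ by $0$. Among the others, label those with $2^j>t$ by $1$, and label the rest correctly. Shells with $2^j>t$ contain no bottom eigenvalues, since $A\succeq0$. Thus, for every $c\le\infty$,
$$\mathrm{Alt}_r\lesssim m+r\log(2+t/x).$$
Taking $m=1$ gives $\mathrm{Alt}_r\lesssim r\log(1+\lambda_k/\Delta)$.

If $\lambda_i\propto i^{-\kappa}$ with $\kappa>0$, convexity gives $x\ge(m-\frac12)\Delta\gtrsim_\kappa m\lambda_k/k$. Taking $m=\lceil r\rceil\le k$ gives $\mathrm{Alt}_r\lesssim_\kappa r\log(2+k/r)$. So $\mathrm{GSD}^2/k$ can be released with vanishing error once $\varepsilon k\to\infty$. This holds in any dimension, at any scale, and without clipping.

### 6.3 Same Gap, Different Price

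Let $p=2k\ge4$ and $c\ge1$. Take the eigenvalues $1\pm\eta^{2k}$, together with $2k-2$ more at distances $\eta,\eta^2,\dots,\eta^{2k-2}$ from $1$.

If the outer $k-1$ of these lie above $1$ and the inner $k-1$ lie below, one switch and one error suffice. Hence $\mathrm{Alt}_r\le r+1$.

If they alternate in side, starting below $1$, the spectrum splits into $k$ top–bottom pairs that span disjoint ranges of slots. Each pair costs at least $1$, so $\mathrm{Alt}_r=k$.

The two spectra have the same gap and the same distances to the cut. In the second, Lemma 4.4 gives a single example that moves the subspace by $d^2\ge0.99(k-1)$, although the condition number of $A$ is below $1.01$. In particular, the constant bound on this movement stated in [WZ26, Lemma 2.3] cannot hold in general.

## 7 Limitations and Discussions

Our optimality is for each private dataset against the worst public subspace, and particular public subspaces may be easier. The selection lower bound needs $\mathrm{Alt}\gtrsim\log N$. The lower bounds allow any gradient of norm at most $c$, whereas a fixed architecture may realize fewer vectors. For this reason, and because the examples are chosen adversarially, they do not conflict with the membership inference experiments of [GKW25].

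We treat real arithmetic and sampling as exact, and we report no experiments. The constants are not optimized, and they would need substantial improvement to be useful at the setting $k=16$, $\varepsilon=2$ of [GKW25].

## 8 Conclusion

The price of releasing GSD privately is set by how the private eigenvalues alternate around the rank-$k$ cut. A minimum cut of the spectrum yields a stable filter and a private algorithm, and the corresponding maximum flow yields the examples that show this algorithm is optimal. Flat and power-law spectra admit accurate, dimension-free release even when their eigengap is arbitrarily small.
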